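# A RESCALED ALGORITHM FOR A ONE-CONSUMER WALRAS MODEL AND ITS UNIQUENESS AMONG COMMODITYWISE PRICE RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Walras model with multivalued supply and one consumer, who has a fixed budget and box constraints. The projection algorithm can fail on it with three commodities and Cobb–Douglas utility. Moving each logarithmic price by excess demand over demand, with no price bounds, yields prices whose cluster points are equilibria. This holds for compact convex technologies and increasing strictly concave utilities that exclude zero consumption, under feasibility and nonsatiation conditions. Positive lower consumption bounds require small steps and a scaled initial price. Up to a constant factor, no other continuous sign-preserving rule, applied identically to each commodity, succeeds on all Cobb–Douglas instances with at most four commodities.

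**Keywords.** Multivalued variational inequality; Projection algorithm; Tâtonnement; Walras equilibrium.

## 1. INTRODUCTION

Let $X\subset\mathbb R^n_+$ be a compact convex production set, let $C_d=[l,u]$ be a box with $0\le l\ll u$, and let $M>0$ be a budget. Here $\ll$ denotes strict inequality in every coordinate. For a price $p\ge0$ with $\langle p,l\rangle<M$, put

$$\sigma(p):=\max_{x\in X}\langle p,x\rangle,\qquad v(p):=\max\{U(x):x\in C_d,\ \langle p,x\rangle\le M\}.$$

The supply $S(p)$ is the solution set of the first program, and the demand $D(p)$ is the solution of the second. We assume throughout:

**(A1)** $U:C_d\to[-\infty,\infty)$ is continuous and equals $-\infty$ exactly at the points having a zero coordinate. Elsewhere it is strictly concave and increasing.

**(A2)** Some $z\in X$ satisfies $z\gg l$, and no $s\in X$ satisfies $s\ge u$.

The equilibrium problem is

$$\text{find } p\ge0,\ s\in S(p):\quad D(p)\le s,\quad\langle p,s-D(p)\rangle=0.\tag{WE}$$

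A *Cobb–Douglas economy* is one with a polytope $X$ and $U(x)=\sum_ia_i\ln x_i$, $a_i>0$. This is the model of Muu and Quy [1], who restrict prices to a box $\Omega\subset\mathbb R^n_{++}$ and consider

$$\text{find }p\in\Omega,\ s\in S(p):\quad\langle s-D(p),q-p\rangle\ge0,\quad\forall q\in\Omega.\tag{MVI}$$

The two problems have the same solutions in the interior of $\Omega$. The projection algorithm of [1] takes the form

$$p^{k+1}=P_\Omega\big(p^k+\alpha_k(D(p^k)-s^k)\big),\tag{1.1}$$

with any $s^k\in S(p^k)$ and any *admissible* steps, meaning $\alpha_k>0$, $\alpha_k\to0$, $\sum\alpha_k=\infty$. The proximal scheme used in their experiments is (1.1) with $s^k\in S(p^{k+1})$.

Monotonicity of $-D$ is obtained in [1, Lemma 3.1] by fixing the multiplier of the budget constraint. This is valid when the box is inactive. When a bound binds, the multiplier depends on $p$, and $-D$ need not be monotone (Remark 3.1). We therefore ask: *does the algorithm converge for the true demand, and if not, which price rules do?*

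If the consumer's income were the profit $\sigma(p)$, indirect utility would be a Lyapunov function for every price dynamics that follows the signs of excess demand [2, Chapter 12]. A fixed budget destroys this argument. The classical instability and impossibility results [3, 4] concern exchange among several consumers. For fixed budgets and fixed supply, convergence is known under gross substitutability [5] and for classes of homothetic utilities, where excess supply is a subgradient of a convex function [6, 7, 8]. Proportional response with production is studied under gross substitutability in [9]. Demand with binding bounds has neither structure in general.

Our answer has three parts.

- Iteration (1.1) fails on an explicit economy with three commodities, for all small steps and an open set of initial prices (Theorem 3.1).
- The rule $p_i(d_i-s_i)/d_i$, where $d=D(p)$, solves (WE) under (A1)–(A2), with arbitrary supply selections and without square summable steps. For $l\ne0$ we require small steps and $\sigma(p^0)\le M$ (Theorem 2.1).
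- Every continuous sign-preserving rule $\phi(p_i,d_i,s_i)$ that is not a multiple of this one fails on a Cobb–Douglas economy with at most four commodities (Theorem 3.2).

Multiplicative rules that divide by a fixed supply appear in [5, 6], and the use of indirect utility comes from [2]. What is new, to our knowledge, is that dividing by demand replaces monotonicity, and that this choice is forced. We prove no rate, and we do not treat several consumers or price bounds that exclude all equilibria.

Section 2 contains the algorithm and its analysis. Section 3 contains the two nonconvergence theorems.

## 2. THE RESCALED ALGORITHM AND ITS CONVERGENCE

We begin with some terminology for differential inclusions.

**Definition 2.1.** Let $K\subset\mathbb R^n$ be compact, let $G:K\rightrightarrows\mathbb R^n$ have a compact graph and nonempty convex values, and let $V:K\to\mathbb R$ be continuous.

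(i) A *trajectory* is a Lipschitz curve $p:[0,\tau]\to K$, $\tau>0$, with $\dot p\in G(p)$ almost everywhere.

(ii) An *$\varepsilon$-chain* is a finite or infinite sequence $p^k\in K$, with steps $0<\alpha_k\le\varepsilon$, such that each pair $(p^k,(p^{k+1}-p^k)/\alpha_k)$ is within distance $\varepsilon$ of the graph of $G$.

(iii) A point $q$ is *critical* for $V$ if $V\ge V(q)$ along some trajectory starting at $q$. Then $V(q)$ is a *critical value*.

The next lemma is a version of a standard principle (compare [11]).

**Lemma 2.1.** (i) *If $c$ is not a critical value and $c'>c$, then for small $\varepsilon$ no $\varepsilon$-chain passes from $\{V\le c\}$ to $\{V\ge c'\}$.*

(ii) *Suppose there are finitely many critical values. Let $\{p^k\}$ have admissible steps, and suppose that for every $\varepsilon>0$ one of its tails is an $\varepsilon$-chain. Then all its cluster points are critical.*

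*Proof.* Interpolate chains linearly, spending time $\alpha_k$ on the $k$th segment. If $\varepsilon_j\to0$, interpolated $\varepsilon_j$-chains on a common interval $[0,\tau]$ have a subsequence converging uniformly to a trajectory. This follows from the Arzelà–Ascoli theorem and the convergence theorem for inclusions [10, Section 1.4].

(i) Suppose such passages exist with $\varepsilon_j\to0$, and start each at its last point in $\{V\le c\}$. Speeds are bounded and $V$ is uniformly continuous, so their durations exceed some $\tau>0$. A limiting trajectory starts at level $c$ and stays in $\{V\ge c\}$, a contradiction.

(ii) If $\liminf V(p^k)<\limsup V(p^k)$, a noncritical level between them contradicts (i). Hence $V(p^k)$ converges. The interpolants started along a subsequence tending to a cluster point then yield a trajectory from that point on which $V$ is constant. $\square$

For $I\subset\{1,\dots,n\}$, let $x^I$ be the unique maximizer of $U$ on

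$$C_I:=\{x\in C_d:\ \text{some }s\in X\text{ has }x_i\le s_i\text{ for all }i\in I\}.$$

Thus $x^\emptyset=u$, and $x^*:=x^{\{1,\dots,n\}}$ is the best attainable bundle. By (A2), $x^*\ne u$.

The maximum defining $h(\pi):=\max_{x\in C_d}\{U(x)-\langle\pi,x\rangle\}$ is attained at a unique point $x(\pi)\gg0$. So $h$ is convex and $C^1$, with $\nabla h(\pi)=-x(\pi)$. Slater's condition gives

$$v(p)=\min_{\lambda\ge0}\{\lambda M+h(\lambda p)\}.\tag{2.1}$$

Every minimizer $\lambda$ satisfies $D(p)=x(\lambda p)$ and $\lambda(M-\langle p,D(p)\rangle)=0$. Since $x(0)=u$,

$$D(p)\ne u\quad\Longrightarrow\quad\lambda>0\ \text{ and }\ \langle p,D(p)\rangle=M.\tag{2.2}$$

**Lemma 2.2.** (i) *Every equilibrium price satisfies $D(p)=x^*$ and $\sigma(p)=\langle p,x^*\rangle=M$.*

(ii) *Let $R>M$, and suppose that $\langle p,l\rangle<M$ on the compact set $K_R:=\{p\ge0:\sigma(p)\le R\}$. On $K_R$, all minimizers in (2.1) are smaller than a constant $\Lambda$, the function $v$ is Lipschitz, and $D$ is continuous with coordinates bounded away from zero.*

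*Proof.* (i) By (A2) and (2.2), $\sigma(p)=\langle p,D(p)\rangle=M$. Every point of $C_{\{1,\dots,n\}}$ is therefore affordable, and $D(p)$ belongs to this set.

(ii) Choose $\bar x\gg0$ in $C_d$ and $\delta>0$ with $\langle p,\bar x\rangle\le M-\delta$ on $K_R$. A minimizer satisfies $U(u)\ge v(p)\ge U(\bar x)+\lambda\delta$, which bounds $\lambda$. Then (2.1) shows that $v$ is Lipschitz. Limits of minimizers are minimizers, so $D(p)=x(\lambda p)\gg0$ is continuous. $\square$

**Algorithm 2.1.** Take admissible steps $\{\alpha_k\}$ and $p^0\gg0$.

*Iteration $k=0,1,\dots$*

*Step 1:* Compute $d^k=D(p^k)$ and any $s^k\in S(p^k)$.

*Step 2:* Set
$$p_i^{k+1}:=p_i^k\exp\Big(\alpha_k\frac{d_i^k-s_i^k}{d_i^k}\Big),\qquad i=1,\dots,n.$$

The associated inclusion on $K_R$ is

$$\dot p_i=p_i\frac{d_i-s_i}{d_i},\qquad d=D(p),\quad s\in S(p).\tag{2.3}$$

Its right-hand side satisfies the requirements of Definition 2.1. On $K_R$, the algorithm's difference quotients differ from it by $O(\alpha_k)$.

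**Proposition 2.1.** *Along a trajectory of (2.3), for almost every time,*

$$\dot v=\lambda(\sigma-M),\qquad\dot\sigma=\langle p,d\rangle-\sigma-\sum_i\frac{p_i(d_i-s_i)^2}{d_i},\tag{2.4}$$

*where $\lambda$ is any minimizer in (2.1).*

*Proof.* Fix an interior time at which $p$, $v\circ p$ and $\sigma\circ p$ are differentiable. For all $q\in K_R$,
$$v(q)\le\lambda M+h(\lambda q),\qquad\sigma(q)\ge\langle q,s\rangle,$$
with equality at $q=p$. Hence $\dot v=-\lambda\langle d,\dot p\rangle$ and $\dot\sigma=\langle s,\dot p\rangle$. By (2.3), $\langle d,\dot p\rangle=\langle p,d\rangle-\sigma$. The first identity follows from $\lambda\langle p,d\rangle=\lambda M$, and the second from $s=d-(d-s)$. $\square$

**Theorem 2.1.** *Assume (A1)–(A2). There is $\varepsilon>0$, depending only on the economy, with the following property. Suppose that either*

(a) *$l=0$; or*

(b) *$\sigma(p^0)\le M$ and $\sup_k\alpha_k\le\varepsilon$.*

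*Then Algorithm 2.1 is well defined, $\{p^k\}$ is bounded, $D(p^k)\to x^*$, and every cluster point of $\{p^k\}$ is an equilibrium price.*

*Proof.* **Step 1: the iterates stay in a set $K_R$ as in Lemma 2.2.**

In case (a), put $y=z/3$, so that $\sigma(p)\ge3\langle y,p\rangle$. Let $\tilde s_i^k=s_i^k$ if $d_i^k\le y_i$, and $\tilde s^k_i=0$ otherwise. In the latter case $p_i^k<M/y_i$. Thus, for a constant $c_1$,
$$s_i^k/d_i^k\ge\tilde s_i^k/y_i,\qquad\langle p^k,\tilde s^k\rangle\ge\sigma(p^k)-c_1.$$
The numbers $\tilde s^k_i/y_i$ are bounded. So for large $k$ we have $p_i^{k+1}\le p_i^k(1+2\alpha_k-\alpha_k\tilde s^k_i/y_i)$, and hence
$$\langle y,p^{k+1}\rangle\le(1-\alpha_k)\langle y,p^k\rangle+c_1\alpha_k.$$
This bounds $\{p^k\}$, and any large $R$ will do.

In case (b), choose $R>M$ with $Rl\ll Mz$. Then $\langle p,l\rangle<M$ on $K_R$. By (2.4), $\dot\sigma\le M-\sigma$, so $\sigma$ has no critical value above $M$. Fix $M<c<c'<R$. Since $\sigma(p^{k+1})\le e^{\alpha_k}\sigma(p^k)$, a small step from $\{\sigma<c'\}$ lands in $K_R$. Lemma 2.1(i) and induction give $\sigma(p^k)<c'$ for all $k$, provided $\varepsilon$ is small.

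**Step 2: the demands converge.** On $K_R$ define
$$V:=v+\Lambda\max\{\sigma-M,0\}.$$
By (2.4), almost everywhere along a trajectory,
$$\dot V\le(\lambda-\Lambda)(\sigma-M)<0\ \text{ if }\sigma>M,\qquad\dot V=\lambda(\sigma-M)\le0\ \text{ if }\sigma\le M.$$

Let $q$ be critical. Then $V$ is constant on a trajectory from $q$, so on this trajectory $\sigma\le M$ and $v$ is constant.

Suppose $D(q)\ne u$. Then $v<U(u)$ along the trajectory, and (2.2) gives $\lambda>0$ and $\langle p,d\rangle=M$. The first identity in (2.4) forces $\sigma\equiv M$. The second then forces $p_i(d_i-s_i)=0$ for all $i$, almost everywhere. Thus the trajectory is constant, and $D(q)\in C_I$ for $I=\{i:q_i>0\}$. Every $x\in C_I$ satisfies $\langle q,x\rangle\le\sigma(q)=M$, so $D(q)=x^I$.

Consequently every critical point has $\sigma(q)\le M$, $D(q)=x^I$ and $V(q)=U(x^I)$ for some $I$, possibly empty. By Lemma 2.1(ii), all cluster points of $\{p^k\}$ are critical. The sequence $\{d^k\}$ therefore has finitely many cluster points. Since $d^{k+1}-d^k\to0$, it converges to some $x^I$.

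**Step 3: identification of the limit.** The quantities
$$\ln p_i^k-\ln p_i^0=\sum_{j<k}\alpha_j\big(1-s_i^j/d_i^j\big)$$
are bounded above. Dividing by $\sum_{j<k}\alpha_j$ shows that any cluster point $\bar s\in X$ of the averages $\sum_{j<k}\alpha_js^j/\sum_{j<k}\alpha_j$ satisfies $x^I\le\bar s$. Hence $x^I\in C_{\{1,\dots,n\}}\subset C_I$, and so $x^I=x^*$.

For a cluster point $q$ of $\{p^k\}$, (2.2) now gives
$$M=\langle q,x^*\rangle\le\langle q,\bar s\rangle\le\sigma(q)\le M.$$
Thus $(q,\bar s)$ solves (WE). $\square$

**Remark 2.1.** The condition $\sigma(p^0)\le M$ can always be met by scaling $p^0$. In case (b), the proof also covers the additive update $p_i^{k+1}=p_i^k+\alpha_kp_i^k(d_i^k-s_i^k)/d_i^k$. Small steps preserve positivity, and the extra term $O(\sum_{j<k}\alpha_j^2)$ in Step 3 is $o(\sum_{j<k}\alpha_j)$.

## 3. SOME NONCONVERGENCE RESULTS ON THE COBB–DOUGLAS MODEL

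We use a family of economies with two resources. Take $n\ge3$, vectors $p^*,x^*\gg0$, a vector $e$ with $e_1\ne e_2$, and $\theta>0$ with $\theta\max_i|e_i|<1$. Set $m_i=p_i^*x_i^*$, $M=\sum_im_i$, and

$$A^\pm_i=p^*_i(1\pm\theta e_i),\qquad X=\{x\ge0:\langle A^\pm,x-x^*\rangle\le0\},$$

$$U(x)=m_1\ln x_1+m_2\ln x_2+2\sum_{i\ge3}m_i\ln x_i.$$

Let $l=0$, let $u_j>x_j^*$ for $j=1,2$, and let $u_i=x_i^*$ for $i\ge3$. Near $p^*$, the optimality conditions give

$$D_j(p)=\frac{m_j}{m_1+m_2}\cdot\frac{M-\sum_{i\ge3}p_ix_i^*}{p_j}\quad(j=1,2),\qquad D_i(p)=x_i^*\quad(i\ge3).\tag{3.1}$$

The normal cone of $X$ at $x^*$ is $N:=\operatorname{cone}\{A^+,A^-\}$. It contains $p^*$, so $p^*$ is an equilibrium with demand $x^*$.

There is no other equilibrium. By Lemma 2.2(i), any equilibrium $p$ lies in $N$ and has $D(p)=x^*$. The bounds on commodities 1 and 2 are inactive, so $p_1/p_1^*=p_2/p_2^*$. As $e_1\ne e_2$, the price $p$ is a multiple of $p^*$, and the budget gives $p=p^*$.

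Let $\gamma:(0,\infty)^2\to(0,\infty)$ be continuous, and consider
$$G(p)=\Gamma(p)\big(D(p)-S(p)\big),\qquad\Gamma(p)=\operatorname{diag}\big(\gamma(p_i,D_i(p))\big).$$
Put $w_i=(p_i^*)^2/\gamma(p_i^*,x_i^*)$, $W_0=\sum w_i$, $W_2=\sum w_ie_i^2$, and

$$\beta=\sum_im_ie_i,\qquad\bar e=\frac{m_1e_1+m_2e_2}{m_1+m_2},\qquad\nu=\sum_{j=1}^2m_j(e_j-\bar e)^2>0.$$

The instability condition will be

$$\sum_iw_ie_i=0,\qquad-\bar e\beta>\nu+MW_2/W_0.\tag{3.2}$$

Finally, let $|p|_*=\|\Gamma(p^*)^{-1/2}p\|$ and
$$E(p)=\big\|\Gamma(p)^{1/2}\big(\Gamma(p^*)^{-1}-\Gamma(p)^{-1}\big)p\big\|\cdot\big\|\Gamma(p)^{1/2}(D(p)-x^*)\big\|.$$

**Lemma 3.1.** *Let (3.2) hold, let $0<r_1<|p^*|_*<r_2$, and put $Z=\{p\in N:r_1\le|p|_*\le r_2\}$. Suppose that for $p\in Z$:*

(a) *$\langle s-x^*,\Gamma(p)(s-D(p))\rangle>0$ for every $s\in X$ having a zero coordinate;*

(b) *$\langle p,D(p)-x^*\rangle>E(p)$ if $|p|_*=r_1$, and $\langle p,D(p)-x^*\rangle<-E(p)$ if $|p|_*=r_2$.*

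*Then, for every sufficiently small compact neighbourhood $K$ of $Z$, there are a compact set $K'\subset(\operatorname{int}K)\setminus\{p^*\}$, a nonempty open set $B\subset K'$, and $\varepsilon>0$ such that all $\varepsilon$-chains starting in $B$ remain in $K'$.*

*Proof.* **Attraction to $N$.** The function $H(p)=\sigma(p)-\langle p,x^*\rangle\ge0$ vanishes exactly on $N$. If $H(p)>0$, every $s\in S(p)$ has a zero coordinate, because the normal cone of $X$ at a positive point is contained in $N$. As in Proposition 2.1, along a trajectory
$$\dot H=\langle s-x^*,\dot p\rangle=-\langle s-x^*,\Gamma(s-D)\rangle$$
almost everywhere. By (a) and compactness, if $K$ is small there is $c_0>0$ with $\dot H\le-c_0$ wherever $H>0$. In particular, trajectories in $K$ that start in $N$ remain in $N$.

**Motion in $N$.** On such a trajectory, $s-x^*$ is orthogonal to $p$ and, since $\dot H=0$, to $\dot p$. Pairing $\Gamma^{-1}\dot p=D-s$ with $\dot p$ and with $p$ gives

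$$\|\Gamma^{-1/2}\dot p\|\le\|\Gamma^{1/2}(D-x^*)\|,\qquad\Big|\frac{d}{dt}\frac{|p|_*^2}{2}-\langle p,D-x^*\rangle\Big|\le E(p).\tag{3.3}$$

By (b), $|p|_*$ strictly increases near the level $r_1$ and strictly decreases near the level $r_2$.

**Repulsion from $p^*$.** Write points of $N$ as $p_i=p_i^*(1+\zeta_i)$, where $\zeta_i=\xi_1+\xi_2e_i$. Near $p^*$, both resource constraints are active at $s$. Hence $s-x^*$ is orthogonal to $p^*$ and to $(p_i^*e_i)_i$. By (3.1),
$$p_j^*(D_j-x_j^*)=-m_j\Big(\zeta_j+\frac{\sum_{i\ge3}m_i\zeta_i}{m_1+m_2}\Big)+o(\|\xi\|),\qquad j=1,2.$$
Pair $\Gamma^{-1}\dot p=D-s$ with the same two vectors. Since $\dot p=O(\|\xi\|)$ by (3.3) and $\Gamma$ is continuous, we obtain

$$\dot\xi=J\xi+o(\|\xi\|),\qquad J=-\begin{pmatrix}M/W_0&\beta/W_0\\ \bar eM/W_2&(\nu+\bar e\beta)/W_2\end{pmatrix}.$$

Here $\det J=M\nu/(W_0W_2)>0$, and $\operatorname{tr}J>0$ by (3.2). Both eigenvalues thus have positive real part. Lyapunov's theorem provides a positive definite quadratic form $Q$ such that, for small $\eta>0$, $Q(\xi)$ strictly increases while $0<Q(\xi)\le2\eta$.

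**A barrier.** Extend $p\mapsto\xi$ to an affine map on $\mathbb R^n$, and set
$$V(p)=\max\{r_1-|p|_*,\ |p|_*-r_2,\ \eta-Q(\xi)\}+\rho H(p).$$
For large $\rho$, $V$ strictly decreases along trajectories wherever $H>0$. At a point of $N$ with $V=0$, each vanishing term of the maximum strictly decreases. So $0$ is not a critical value.

The maximum is positive on $N\cap\partial K$. After enlarging $\rho$, we therefore have $V>0$ on $\partial K$. Also $V(p^*)=\eta$. Choose $0<c'<\min\{\eta,\min_{\partial K}V\}$, and put
$$K'=\{p\in K:V(p)\le c'\},\qquad B=\{p\in K:V(p)<0\}.$$
The set $B$ is open, and it is nonempty for small $\eta$. Lemma 2.1(i) completes the proof. $\square$

**Theorem 3.1.** *Consider the economy with utility $x_1x_2x_3^8$, $M=24$, $C_d=[0,16]^3$, and*
$$X=\{x\ge0:\ 11x_1+40x_2+9x_3\le228,\quad9x_1+40x_2+11x_3\le252\}.$$
*Its only equilibrium price is $p^*=(1,4,1)$. Let $\Omega\subset\mathbb R^3_{++}$ be a box containing $[1/2,5]^3$. There are a nonempty open set $B\subset\Omega$ and $\varepsilon>0$ such that every sequence (1.1) with $p^0\in B$, $0<\alpha_k\le\varepsilon$, and $s^k\in S(p^k)\cup S(p^{k+1})$ stays a fixed positive distance from all solutions of (MVI).*

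*Proof.* This is the member of our family with $x^*=(4,1,16)$, $e=(1,0,-1)$ and $\theta=1/10$. With $\gamma\equiv1$ we have $E=0$, $m=(4,4,16)$ and $w=(1,16,1)$. Thus $\sum w_ie_i=0$, and the inequality in (3.2) reads $6>2+8/3$.

Take $r_1=4$ and $r_2=4.5$. Points of $Z$ have the form $p=t(1+c,4,1-c)$ with $|c|\le0.1$, and $4.242\,t\le\|p\|\le4.245\,t$. Hence $0.94\le t\le1.07$, so $Z\subset\operatorname{int}\Omega$ and $p_3<1.2$. The cap on commodity 3 then binds, and (3.1) holds on $Z$:

$$D_1-4=\frac{4(3/t-3+c)}{1+c},\qquad D_2-1=\frac3t-3+2c,\qquad D_3=16.$$

Since $|3/t-3|\le0.2$, we get $|D_1-4|\le4/3$ and $|D_2-1|\le0.4$. Therefore $\|D-x^*\|<1.6\le x_i^*+D_i$ for every $i$. If $s_i=0$, then
$$4\langle s-x^*,s-D\rangle=\|2s-x^*-D\|^2-\|D-x^*\|^2>0,$$
which is (a).

Next, $\langle p,D-x^*\rangle=24-t(24-12c)$. This is positive when $\|p\|=4$, where $t\le0.95$. It is negative when $\|p\|=4.5$, where $t\ge1.06$. This is (b).

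Apply Lemma 3.1 with $K\subset\operatorname{int}\Omega$. A sufficiently small step from $K'$ lands in $K$, with the projection inactive. For either choice of $s^k$, it satisfies the chain condition, because $D$ is uniformly continuous on $K$. By induction the iterates stay in $K'$. All solutions of (MVI) lie in $\{p^*\}\cup\partial\Omega$, a closed set disjoint from $K'$. $\square$

**Remark 3.1.** In this economy, for $p=(1+c,4,1-c)$ with $0<|c|\le0.1$, we have $D(p^*)=x^*\in S(p)$ and
$$\langle x^*-D(p),p-p^*\rangle=-4c^2/(1+c)<0.$$
So $-D$ is not monotone, and $S-D$ is not even pseudomonotone. Nevertheless, Algorithm 2.1 converges to $p^*$ from every positive initial price.

We now consider general rules. A *price rule* is a continuous function $\phi(p,d,s)$ on $(0,\infty)^2\times[0,\infty)$ that has the sign of $d-s$. Writing $\phi_i^k=\phi(p_i^k,D_i(p^k),s_i^k)$ with $s^k\in S(p^k)$, it generates either of the iterations

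$$p_i^{k+1}=p_i^k+\alpha_k\phi_i^k\qquad\text{or}\qquad p_i^{k+1}=p_i^k\exp(\alpha_k\phi_i^k/p_i^k).\tag{3.4}$$

**Theorem 3.2.** *Let $\phi$ be a price rule that is not a constant multiple of $p(d-s)/d$. Then there exist*

- *a Cobb–Douglas economy satisfying (A1)–(A2), with $n\le4$, $l=0$, and a unique equilibrium price $p^*\gg0$,*
- *a nonempty open set $B\subset\mathbb R^n_{++}$ and a number $\varepsilon>0$,*

*such that no sequence (3.4) converges to $p^*$ if $p^0\in B$, the steps are admissible and at most $\varepsilon$, and each $s^k$ is a vertex of $X$.*

*Proof.* Suppose that the conclusion fails. We show that $\phi$ is a multiple of $p(d-s)/d$.

**Step 1: $\phi$ is affine in the supply.** Fix a scalar $p>0$. Let $P\subset\mathbb R^n_+$, $n\le3$, be a finite set of points with a common coordinate sum, and let $x^*\gg0$ belong to $\operatorname{conv}P$. Take
$$X=(\operatorname{conv}P-\mathbb R^n_+)\cap\mathbb R^n_+,\qquad U=\sum x_i^*\ln x_i,\qquad M=p\sum x_i^*,$$
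with $l=0$ and $u\gg x^*$. Then $p^*=(p,\dots,p)$ is an equilibrium. It is unique by Lemma 2.2(i), because an interior demand determines the price.

At positive prices, every optimal vertex of $X$ belongs to $P$. We must therefore have

$$0\in\operatorname{conv}\big\{(\phi(p,x_i^*,s_i))_i:s\in P\big\}.\tag{3.5}$$

Otherwise some linear functional $\ell$ is at least $2$ on this set. Convergence to $p^*$ would then give $\ell(p^{k+1}-p^k)\ge\alpha_k$ for large $k$, which is impossible. The conclusion of the theorem would hold for this economy.

Fix $d>0$ and put $f(t)=\phi(p,d,d+t)$. Let $t_1,t_2,t_3\in[-d,d]$ have sum zero. Apply (3.5) with $x^*=(d,d,d)$ and $P$ the set of permutations of $(d+t_i)_i$. Summing coordinates gives
$$f(t_1)+f(t_2)+f(t_3)=0.$$
So $f$ is odd and additive on $[-d,d]$. By continuity, $f(t)=-\gamma(p,d)t$ there, where $\gamma(p,d):=\phi(p,d,0)/d$ is positive and continuous.

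For $t>d$, apply (3.5) with $x^*=(d,t)$ and $P=\{(d+t,0),(0,d+t)\}$. By what was just proved, the two vectors in (3.5) are
$$\big(f(t),\ \gamma(p,t)\,t\big)\qquad\text{and}\qquad\big(\gamma(p,d)\,d,\ -\gamma(p,t)\,d\big).$$
Their segment contains zero only if $f(t)=-\gamma(p,d)t$. Hence $\phi(p,d,s)=\gamma(p,d)(d-s)$ everywhere.

**Step 2: condition (3.2) cannot hold with $n\le4$.** Suppose it holds for some $p^*,x^*,e$ with $e_1\neq e_2$. The maps $D$, $\Gamma$ and $E$ do not depend on $\theta$. By the Cauchy–Schwarz inequality, condition (a) of Lemma 3.1 holds whenever
$$\|\Gamma(p)^{1/2}(D(p)-x^*)\|<\min_i\Gamma_{ii}(p)^{1/2}x_i^*,$$
and hence on a neighbourhood of $p^*$ independent of $\theta$.

Take $r_1=(1-\delta)|p^*|_*$ and $r_2=(1+\delta)|p^*|_*$. At $p=(1\mp\delta)p^*$ we have $\langle p,D(p)-x^*\rangle=\pm\delta M$, whereas $E(p)=o(\delta)$. So (a) and (b) hold if first $\delta$ and then $\theta$ are small.

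As in Theorem 3.1, both iterations (3.4), started in $B$ with small steps, remain in $K'$. This contradicts our supposition.

**Step 3: $\gamma(p,d)d/p$ is constant.** To a pair $(p,d)$ attach
$$m=pd,\qquad w=p^2/\gamma(p,d),\qquad\kappa=m/w=\gamma(p,d)d/p.$$
Each commodity may be assigned any pair as its $(p_i^*,x_i^*)$. Suppose $\kappa$ is not constant. Choose a sequence of pairs with $m\to0$ and $w\to w_\infty\in[0,\infty]$.

*Case $w_\infty=0$.* Take $n=4$, and fix commodities 3 and 4 with $\kappa_3<\kappa_4$. Give commodities 1 and 2 the same pair from the sequence, and put
$$e=\Big(L+1,\ L-1,\ \frac{1-2Lw_1}{w_3},\ -\frac1{w_4}\Big).$$
Then $\sum w_ie_i=0$ and $\bar e=L$. For fixed $L$, along the sequence,
$$-\bar e\beta\to L(\kappa_4-\kappa_3),\qquad\nu+\frac{MW_2}{W_0}\to\frac{m_3+m_4}{w_3+w_4}\Big(\frac1{w_3}+\frac1{w_4}\Big).$$
If $L$ is large, (3.2) eventually holds.

*Case $w_\infty>0$.* Take $n=3$ and fix commodity 3. Choose commodity 1 far along the sequence and commodity 2 much farther, so that $m_1\to0$, $m_2/m_1\to0$ and $w_2\ge w_1/2$. Then $w_2/W_0$ stays bounded away from zero. Put
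$$\mu=(w_1-w_3)/W_0\in(-1,1),\qquad e=(1-\mu,\ -\mu,\ -1-\mu).$$
Then $\sum w_ie_i=0$ and $W_2/W_0=1-\mu^2-w_2/W_0$. Moreover,
$$\bar e=1-\mu+o(1),\quad\beta=-m_3(1+\mu)+o(1),\quad\nu=o(1),\quad M=m_3+o(1).$$
It follows that
$$-\bar e\beta-\nu-MW_2/W_0=m_3w_2/W_0+o(1),$$
so (3.2) eventually holds.

Both cases contradict Step 2. Hence $\kappa$ is constant, and $\phi=\kappa\,p(d-s)/d$. $\square$
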